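Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# Incoherent tight frames have the best average ℓ₀ performance at high accuracy

**Abstract**

We study the sparsest approximation, with Euclidean tolerance $\tau$, of data uniform on the Euclidean ball of radius $\theta$ in $\mathbb R^N$. The dictionary is deterministic and has about $\lambda N$ atoms, where $\lambda>1$ is fixed. If it is a unit-norm tight frame that is incoherent on average, then with high probability the solution uses $N-(h+o(1))N/\log(\theta/\tau)$ atoms, as $N\to\infty$ and then $\tau/\theta\to0$. Here $h=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)$. No dictionary of the same redundancy has a larger constant. For the same frames, data uniform on any isotropic symmetric convex body and $K/N$ close to $1$, we also find the probability of a $K$-sparse solution at every tolerance, up to a factor $e^{\eta N}$ with $\eta$ arbitrarily small.

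**Résumé**

**Les repères ajustés incohérents ont la meilleure performance moyenne ℓ₀ à haute précision.** Nous calculons le nombre d'atomes économisés par l'approximation la plus parcimonieuse de données uniformes sur une boule euclidienne, en grande dimension puis à petite tolérance euclidienne. Le dictionnaire est un repère ajusté normé, incohérent en moyenne, de redondance fixée. À redondance égale, aucun dictionnaire ne fait mieux au premier ordre.

## Version française abrégée

Sous l'hypothèse (H), le Théorème 1 donne un équivalent de $N-\operatorname{val}(\mathcal P_d)$ pour la boule euclidienne, et montre qu'il est optimal. Le Théorème 2 traite les corps convexes symétriques isotropes, pour $K/N$ proche de $1$. Il estime $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)$ à un facteur $e^{\eta N}$ près, uniformément en $\tau$. Les preuves reposent sur le contrôle des angles entre deux sous-espaces engendrés par des atomes tirés au hasard.

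## 1. The ℓ₀ approximation at a fixed tolerance

Let $A=\{a_1,\dots,a_M\}$ be an $N\times M$ matrix of rank $N$, and let $|\cdot|$ be the Euclidean norm. For $d\in\mathbb R^N$ consider
$$(\mathcal P_d):\qquad \text{minimize } \ell_0(u)=\#\{i:u_i\ne0\}\quad\text{under the constraint } |Au-d|\le\tau .$$
Its minimum is denoted by $\operatorname{val}(\mathcal P_d)$. Malgouyres and Nikolova [13] proposed to judge a dictionary by the law of $\operatorname{val}(\mathcal P_d)$ when $d$ is uniform on the ball $B_{f_d}(\theta)$ of a norm $f_d$. For fixed $N$ and $A$ they proved
$$\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\sim\overline C_K(\tau/\theta)^{N-K}\qquad(\tau/\theta\to0).\tag{1}$$
The right side adds the volumes of tubes around the subspaces $\mathcal A_J=\operatorname{span}\{a_j:j\in J\}$, and ignores their intersections. Formula (1) therefore describes rare data only. They asked for estimates valid at larger tolerances. They also asked how much approximation power is lost under the hypotheses of compressed sensing.

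Adding volumes gives limits that no dictionary can beat; see Akçakaya and Tarokh [1] and Mulayoff and Michaeli [15]. Nearly matching constructions are known for dictionaries of exponential size [9], and for block-diagonal dictionaries whose redundancy grows like a power of $\theta/\tau$ [15]. For Gaussian dictionaries of bounded redundancy there are replica predictions [16]. The difficulty, stressed in [15], is that two typical subspaces $\mathcal A_J$ share a fixed proportion of their atoms.

For deterministic frames, the spectrum of one random subframe has been studied [7,11]. An entrywise $\ell_4$ condition related to (H) below appears in [17], for the phase transition of Basis Pursuit. Our problem requires exponential-scale estimates for pairs of subframes. We know of no earlier explicit dictionary of bounded redundancy that was shown to attain the volume bound at high accuracy.

## 2. Main results

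We consider sequences of dictionaries with $N\to\infty$ and $M/N\to\lambda\in(1,\infty)$. Put
$$H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad h=\lambda H(1/\lambda).$$
Our hypothesis is
$$|a_i|=1,\qquad AA^T=\frac MN\,\mathrm{Id},\qquad \sum_{i\ne j}\langle a_i,a_j\rangle^4=o(N).\tag{H}$$
In a unit-norm tight frame, $\sum_{i\ne j}\langle a_i,a_j\rangle^2=M(M/N-1)$. So the last condition holds whenever the coherence tends to $0$, at any rate.

**Theorem 1.** *Let $\lambda>1$ and $0<\eta<1$. There is $r_0=r_0(\lambda,\eta)>0$ with the following property. Fix $\tau/\theta\in(0,r_0)$ and let $d$ be uniform on the Euclidean ball of radius $\theta$.*

*(i) For any dictionaries with $M/N\to\lambda$, with probability tending to $1$,*
$$N-\operatorname{val}(\mathcal P_d)\le(1+\eta)\frac{hN}{\log(\theta/\tau)}.$$

*(ii) If they satisfy (H), then with probability tending to $1$,*
$$N-\operatorname{val}(\mathcal P_d)\ge(1-\eta)\frac{hN}{\log(\theta/\tau)}.$$

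Part (i) is the classical volume bound, and part (ii) is the main result. Together they say that, under (H), the best approximation with $(1-\varepsilon)N$ atoms has typical relative error $\exp(-(h+o(1))/\varepsilon)$, as $N\to\infty$ and then $\varepsilon\to0$.

Call $f_d$ *isotropic* if $d$ has covariance $(\theta^2/N)\mathrm{Id}$. Every $\ell_p$ norm is isotropic after multiplication by a constant.

**Theorem 2.** *Let $\lambda>1$ and $\eta>0$. There is $\varepsilon_0=\varepsilon_0(\lambda,\eta)>0$ with the following property. Assume (H), fix $\varepsilon\in(0,\varepsilon_0)$ and put $K=N-\lfloor\varepsilon N\rfloor$. For $N$ large enough, for every isotropic norm $f_d$ and every $\tau>0$,*
$$e^{-\eta N}\min(1,F)\le\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\le e^{\eta N}F,\qquad F=e^{hN}(\tau/\theta)^{N-K}.$$
*The upper bound holds without (H).*

The proof of Theorem 1(ii) has three steps.

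(i) We draw $J$ by volume sampling. We show that the diagonals of all contractions of $\mathcal A_J^\perp$ are described by one small deterministic family of vectors.

(ii) We deduce exponential bounds for the angles between two independent copies of $\mathcal A_J^\perp$. The second moment method then shows that the tubes have Gaussian measure at least $\exp(-C\varepsilon^{5/2}N)$.

(iii) A transport inequality raises this measure to $1-o(1)$ at the cost of about $\varepsilon^{5/4}N$ atoms. This is negligible compared with the $\varepsilon N$ atoms saved.

Combining a second moment with concentration is an idea of Frieze [6].

## 3. Meaning of the results

(a) *The range of tolerances.* For the Euclidean ball and atoms in general position, [13, §4.2] gives $\overline C_K=\binom MK V_{N-K}V_K/V_N$, where $V_n$ is the volume of the unit ball of $\mathbb R^n$. This is $e^{(h+o(1))N}$ as $N\to\infty$ and then $\varepsilon\to0$. Under (H) and for small $\varepsilon$, formula (1) thus stays correct up to $e^{\eta N}$ until its right side reaches $1$. By Theorem 1, this point also gives the typical sparsity to first order.

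(b) *Approximation versus compressed sensing.* In the regime of Theorem 1, incoherence and tightness cost nothing to first order. They are in fact sufficient for optimality, so no further design of the dictionary can improve the constant $h$.

(c) *The value of redundancy.* For any basis, (3) below and $\binom Nm\le(eN/m)^m$ give $N-\operatorname{val}(\mathcal P_d)\le C(\tau/\theta)^{2/3}N$ with high probability. Under (H), any redundancy $\lambda>1$ replaces this power of $\tau/\theta$ by $h/\log(\theta/\tau)$.

(d) *Limitations.* The dimension tends to infinity first, and $r_0$ is not of practical size. The proof gives no efficient algorithm for $(\mathcal P_d)$. For bodies other than the Euclidean ball we obtain Theorem 2, but not a probability tending to $1$.

## 4. Two examples

### 4.1. Two orthonormal bases

Spikes together with cosines, or with Walsh functions, satisfy (H) with $\lambda=2$. In the regime of Theorem 1 they save $(\log4+o(1))N/\log(\theta/\tau)$ atoms.

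The same holds for Haar wavelets with cosines, although their coherence does not tend to $0$. A Haar wavelet of length $L$ has inner products at most $\sqrt{2L/N}$ with the cosines, so their fourth powers sum to at most $2L/N$. There are $N/L$ such wavelets, and the sum in (H) is $O(\log N)$.

### 4.2. A coherent tight frame

Take three unit vectors at $120^\circ$ in each of $N/2$ orthogonal planes. This is a unit-norm tight frame with $\lambda=3/2$. It spans at most $\binom{3N/2}{m}$ subspaces of codimension $m$. By (3) it saves at most $C(\tau/\theta)^{2/3}N$ atoms with high probability. The last condition in (H) therefore cannot be dropped.

## 5. Proofs

Fix a small $\varepsilon$, put $m=\lfloor\varepsilon N\rfloor$ and $K=N-m$, and from now on write $\varepsilon$ for $m/N$. Constants $C$ may depend on $\lambda$ and $\eta$, but never on $\varepsilon$ or $N$. Terms $C_\varepsilon$, $O_\varepsilon(\cdot)$ and $o(\cdot)$ are deterministic. They may also depend on $\varepsilon$ and on the sequence of dictionaries, and are uniform in everything else. The diagonal matrix with diagonal $x$ is written $[x]$.

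### 5.1. The upper bounds

By the slicing theorem of Klartag and Lehec [10], a centered log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$. Marginals of such densities are of the same type. So if $d$ is centered and log-concave with identity covariance, and $\dim V=j$,
$$\mathbb P(|P_Vd|\le r\sqrt j)\le(Cr)^j.\tag{2}$$
Let $\#\mathcal J(K)$ be the number of subspaces $\mathcal A_J$ of dimension $K$. For isotropic $f_d$, and for the Euclidean ball, the union bound gives
$$\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\le\#\mathcal J(K)\Big(\frac{C\tau}{\theta\sqrt\varepsilon}\Big)^m,\qquad \#\mathcal J(K)\le e^{MH(K/M)}.\tag{3}$$
This proves the upper bound in Theorem 2. Taking $\varepsilon=(1+\eta)h/\log(\theta/\tau)$ proves Theorem 1(i).

From now on we assume (H).

### 5.2. Volume sampling

The matrix $P=\frac NMA^TA$ is an orthogonal projector of $\mathbb R^M$, of rank $N$, with constant diagonal $N/M$. The isometry $\sqrt{N/M}\,A^T$ identifies $\mathbb R^N$ with the range of $P$. It identifies $\mathcal A_J^\perp$ with the vectors of this range that vanish on $J$.

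We use the sequential sampling of [8]. Start from $G_0=P$ and $J_0=\emptyset$. At time $t<K$, dropping the index $t$, put
$$n=N-t,\qquad \pi(i)=G_{ii}/n,\qquad w_i=Ge_i/\sqrt{G_{ii}}\quad(w_i=0\text{ if }G_{ii}=0).$$
Draw $i_t$ with law $\pi$, and set $J_{t+1}=J_t\cup\{i_t\}$ and $G_{t+1}=G-w_{i_t}w_{i_t}^T$. Then $G_t$ is the projector onto $\mathcal A_{J_t}^\perp$ and has rank $n$. We write $\pi f=\sum_i\pi(i)f(i)$. Note that $\sum_i\pi(i)w_iw_i^T=G/n$.

Let $v_i$ be $w_i$ with its $i$th coordinate replaced by $0$. Define
$$g=\frac n{M-t},\qquad q=1-\frac tM,\qquad D=[\mathbf 1_{J_t^c}],\qquad \Gamma=G-gD,\qquad \Phi=\sum_{j,l}\Gamma_{jl}^4,$$
$$\omega(i)=\|v_i\|_\infty+|\Gamma_{ii}|+\Big(\sum_j\Gamma_{jj}^2w_i(j)^2\Big)^{1/2}.$$
We have $g_t-g_{t+1}=g(1-g)/n+O_\varepsilon(N^{-2})$. Let $L$ be the likelihood ratio of $(i_t)_{t<K}$ with respect to uniform sampling without replacement.

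A deterministic subset of $[-C_\varepsilon,C_\varepsilon]^M$ is called *small* if it is covered by $e^{o(N)}$ $\ell_1$-balls of radius $o(N)$.

**Lemma 3.** *The following quantities are $o(N)$ in probability:*
$$\max_t\Phi_t,\qquad\max_t\sum_j|\Gamma_t(j,j)|,\qquad\sum_t\big(\omega_t(i_t)+\pi_t\omega_t\big),\qquad\log^+L,$$
*and, for any small family $\mathcal F$,*
$$\max_t\sup_{z\in\mathcal F}\Big|\sum_{i\in J_t}z_i-\frac tM\sum_iz_i\Big|.\tag{4}$$

*Proof.* If $i$ is drawn, $\Gamma_{t+1}$ is obtained by adding $\delta_i=-v_iv_i^T+(g_t-g_{t+1})D$ to $\Gamma$ and then setting row and column $i$ to zero. Since $G^2=G$,
$$\sum_i\pi(i)v_i(j)v_i(l)=\begin{cases}G_{jl}(1-G_{jj}-G_{ll})/n,&j\ne l,\\ G_{jj}(1-G_{jj})/n,&j=l.\end{cases}\tag{5}$$
So the mean of $\delta_i(j,l)$ is $O_\varepsilon(|\Gamma_{jl}|/N+N^{-2}\mathbf 1_{j=l})$.

Apply $(x+\delta)^4\le x^4+4x^3\delta+C(x^2\delta^2+\delta^4)$ to each entry. The terms $4x^3\delta$ have total mean $O_\varepsilon((\Phi+1)/N)$. The higher terms are at most a constant times
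$$\sum_{j,l}\Gamma_{jl}^2v_i(j)^2v_i(l)^2+\sum_jv_i(j)^4+O_\varepsilon(1/N).$$
This expression is bounded, and $G_{ii}<g/2$ has probability at most $C_\varepsilon\Phi/N$.

For the other indices, $v_i(j)^2\le C_\varepsilon\Gamma_{ij}^2$. Their contribution to the mean is at most $C_\varepsilon(\operatorname{tr}(\Gamma\circ\Gamma)^3+\Phi+1)/N$, where $\circ$ is the entrywise product. The row sums of $\Gamma\circ\Gamma$ are at most $1$, so this trace is at most $\Phi$.

Hence $(1+C_\varepsilon/N)^{-t}(\Phi_t+1)$ is a supermartingale, and $\Phi_0=o(N)$ by (H). This bounds $\max_t\Phi_t$. Hölder's inequality gives
$$\sum_j|\Gamma_{jj}|\le M^{3/4}\Phi^{1/4},\qquad \pi\omega\le C_\varepsilon(\Phi/N)^{1/4},$$
which bounds the next two quantities. Moreover
$$L=\prod_tG_t(i_t,i_t)/g_t\le\exp\Big(C_\varepsilon\sum_t\omega_t(i_t)\Big).$$

Finally, under uniform sampling, Hoeffding's inequality and a union bound show that (4) exceeds $\delta N$ with exponentially small probability, for each fixed $\delta>0$. This transfers to our process because $L\le e^{o(N)}$ with probability tending to $1$. ∎

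### 5.3. Diagonals of operators on $\mathcal A_J^\perp$

Let $S_t$ be $G_t\circ G_t$ with its diagonal set to zero. Then $\|S_0\|_{HS}^2=\Phi_0=o(N)$. Let $\mathcal E$ be the span of the eigenvectors of $S_0$ whose eigenvalues exceed $(\Phi_0/N)^{1/4}$ in modulus. Let $\Pi$ be the projector onto $\mathcal E$. We have $\dim\mathcal E=o(N)$.

Define deterministic matrices by $\overline S_0=S_0$ and
$$\overline S_{t+1}=\overline S_t+\frac1n\Big(-2(1-2g)\overline S_t+\frac qg\overline S_t^{\,2}\Big).$$
Thus $\overline S_t=\psi_t(S_0)$, where the polynomial $\psi_t$ has nonnegative coefficients and no constant term.

The row sums of $S_0$ all equal $s_0=g_0(1-g_0)$. The bounded sequence $g_t(1-g_t)/q_t$ satisfies the scalar recursion up to $O_\varepsilon(N^{-2})$. By Gronwall's lemma, $\psi_t(s_0)\le C_\varepsilon$. Hence $|\psi_t(s)|\le C_\varepsilon|s|$ on $[-s_0,s_0]$, and
$$\overline S_t\text{ has nonnegative entries and row sums}\le C_\varepsilon,\qquad\|\overline S_t(\mathrm{Id}-\Pi)\|_{op}=o(1).\tag{6}$$

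Write $\|Z\|_\square=\max\{x^TZy:x,y\in[-1,1]^M\}$.

**Lemma 4.** *$\max_t\|S_t-D_t\overline S_tD_t\|_\square=o(N)$ in probability.*

*Proof.* Let $\Lambda_i$ be the off-diagonal part of $v_iv_i^T-2G$, and put $Z_{t,i}=[v_i]\Lambda_i[v_i]$. Then
$$S_t=D_t\Big(S_0+\sum_{s<t}Z_{s,i_s}\Big)D_t .$$
Let $\overline Z_t=\sum_i\pi(i)Z_{t,i}$.

*The drift.* By (5), for $j\ne l$,
$$n\overline Z_t(j,l)=-2S_{jl}(1-G_{jj}-G_{ll})+\sum_iS_{ji}S_{il}/G_{ii}.$$
Row $i$ of $S$ sums to at most $G_{ii}$. Replacing the diagonal entries of $G$ by $g$ therefore costs $C_\varepsilon\sum_j|\Gamma_{jj}|$ in entrywise $\ell_1$ norm. Also $\operatorname{tr}S^2\le\Phi$. So, uniformly in $t$ and in probability,
$$\|n\overline Z_t+2(1-2g)S_t-S_t^2/g\|_\square=o(N).\tag{7}$$

*The fluctuation.* We claim that
$$\max_t\Big\|\sum_{s<t}(Z_{s,i_s}-\overline Z_s)\Big\|_\square=o(N)\quad\text{in probability}.\tag{8}$$
We subsample the test vectors, as in [2]. Fix $\delta>0$ and sign vectors $x,y$. Form $\tilde x,\tilde y$ by multiplying each coordinate independently by $1/\delta$ with probability $\delta$, and by $0$ otherwise.

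Since $\|\Lambda_i\|_{op}\le6$, the matrix $Z=Z_{t,i}$ satisfies $|x^TZy|\le6$. Each of $|Zx|$, $|Zy|$, $\|Z\|_{HS}$ is at most $6\|v_i\|_\infty$. Let $\chi$ be truncation to $[-6,6]$. Computing a variance gives
$$\mathbb E\,|x^TZy-\chi(\tilde x^TZ\tilde y)|\le C\|v_i\|_\infty/\delta .$$

Except with probability $o(1)$, the pair $(\tilde x,\tilde y)$ lies in a fixed set of at most $\exp(C\delta\log(1/\delta)M)$ pairs. For each such pair, apply Azuma's maximal inequality to the centered sums of $\chi(\tilde x^TZ_{s,i_s}\tilde y)$. With probability tending to $1$, all these martingales stay below $CN\sqrt{\delta\log(1/\delta)}$.

Now average over the subsampling. Simultaneously for all $x,y$, the norm in (8) is at most
$$CN\sqrt{\delta\log(1/\delta)}+\frac C\delta\sum_t\big(\omega_t(i_t)+\pi_t\omega_t\big)+o(N).$$
Use Lemma 3 and let $\delta\to0$. This proves (8).

*Conclusion.* By (6), the vectors $(\overline S_tx)\circ(\overline S_ty)$, with $t\le K$ and $x,y\in[-1,1]^M$, form a small family. So (4) gives $\|\overline S_t(D_t-q_t\mathrm{Id})\overline S_t\|_\square=o(N)$.

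Let $e_t$ be the norm in the statement. Since row sums are bounded,
$$\|S_t^2-q_tD_t\overline S_t^{\,2}D_t\|_\square\le C_\varepsilon e_t+o(N).$$
With (7) and (8), this yields $e_t\le(C_\varepsilon/N)\sum_{s<t}e_s+o(N)$. Gronwall's lemma ends the proof. ∎

Let $B=G_tBG_t$ be symmetric with $\|B\|_{op}\le1$. Its *profile* is the vector $y\in[-1,1]^M$ given by $y_i=\langle Bw_i,w_i\rangle$. Since $B_{ii}=G_{ii}y_i$, Lemma 3 gives, with probability tending to $1$,
$$\|y-\operatorname{diag}(B)/g\|_1=o(N).\tag{9}$$

**Lemma 5.** *There is a deterministic set $\mathcal Z\subset[-1,1]^M$ with $\log\#\mathcal Z=o(N)$ such that the following holds with probability tending to $1$. For all $t\le K$ and all $B$ as above, some $z\in\mathcal Z$ satisfies*
$$|y-D_tz|^2\le2\|B\|_{HS}^2+o(N).$$

*Proof.* For $x\in[-1,1]^M$, Lemmas 3 and 4 and (6) give
$$\|G[x]G\|_{HS}^2=\sum_jG_{jj}^2x_j^2+x^TSx\le g^2|x|^2+C_\varepsilon|\Pi Dx|^2+o(N).$$
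Therefore
$$\langle\operatorname{diag}B,x\rangle=\operatorname{tr}(BG[x]G)\le g\|B\|_{HS}|x|+C_\varepsilon\sqrt N|\Pi Dx|+o(N).$$
By the minimax theorem and (9), we can write $y=\alpha+Dz'+e$ with
$$|\alpha|\le\|B\|_{HS},\qquad z'\in\mathcal E,\qquad|z'|\le C_\varepsilon\sqrt N,\qquad\|e\|_1=o(N).$$

This ball of $\mathcal E$ has a net of mesh $o(\sqrt N)$ with $e^{o(N)}$ points. Move $z'$ to the net and absorb the change in $e$. Let $\mathcal Z$ consist of the net points truncated coordinatewise to $[-1,1]$, and let $z$ be the truncation of $z'$. For $i\notin J_t$,
$$(y_i-z_i)^2\le\big(|\alpha_i|+\min(2,|e_i|)\big)^2\le2\alpha_i^2+4|e_i|.$$
Summing proves the lemma. ∎

### 5.4. Angles between two subspaces

Let $\mathcal T$ be an event of probability $1-o(1)$ on which the conclusions of Lemmas 3–5 hold with deterministic error terms. We include (4) for the family $\{(z-\sqrt{g_K})_+:z\in\mathcal Z\}$. One more condition of probability $1-o(1)$ is added in the proof of Proposition 7.

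Fix a trajectory in $\mathcal T$, with final set $J'$ and final projector $R$. Let $J=J_K$ and $G_K$ come from a new run of the process. Denote by $x_1,\dots,x_m\in[0,1]$ the eigenvalues of $RG_KR$ on the range of $R$. These are the squared cosines of the principal angles. Put
$$X=\sum_jx_j,\qquad Y=\sum_jx_j^2,\qquad k=\#\{j:x_j>1-c\}.$$
The next two bounds are uniform in the fixed trajectory.

**Proposition 6.** *For $0<\eta<1$ there is $c=c(\lambda,\eta)>0$ such that, for $\varepsilon$ small,*
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,e^{(1-\eta)hk/\varepsilon}\big]\le e^{h\varepsilon^3N+o(N)}.$$

*Proof.* It suffices to show that each value $k\ge\varepsilon^4N$ has probability at most $\exp(-(1-\eta)hk/\varepsilon+o(N))$ on $\mathcal T$. Fix such a value.

Put $g=g_K$, $\rho=K/M$ and $D'=[\mathbf 1_{J'^c}]$. Then $g$ is of order $\varepsilon$, and $g(1-\rho)=m/M$. Let $\xi=\mathbf 1_J$. On $\mathcal T$ we have $L\le e^{o(N)}$. So, at the cost of a factor $e^{o(N)}$, we may compute probabilities as if the $\xi_i$ were independent Bernoulli variables of mean $\rho$.

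*Decomposition of profiles.* Let $V$ be any $k$-dimensional subspace of the range of $R$. Let $y\in[0,1]^M$ be the profile of $P_V$ relative to $R$, so that $\|y\|_1=k/g+o(N)$. Lemma 5 gives $z^0\in\mathcal Z$ with $|y-D'z^0|^2\le3k$. Put
$$z=(z^0-\sqrt g)_+,\qquad r=y-D'z.$$
For $i\notin J'$ we have $z_i\le y_i+(z_i^0-y_i)^2/\sqrt g$ and $|r_i|\le|y_i-z_i^0|+\min(y_i,\sqrt g)$. For small $\varepsilon$ it follows that
$$\|D'z\|_1\le(1+c)k/g,\qquad|r|^2\le9k/\sqrt g.\tag{10}$$

*The remainder $r$.* Let $\Xi(\xi)=\sup_V\langle\rho\mathbf 1-\xi,r\rangle$. The vectors $D'z$ take $e^{o(N)}$ values, so they contribute $o(N)$ to $\mathbb E\Xi$. By (9) and Hölder's inequality for Schatten norms,
$$\mathbb E\Xi\le g^{-1}k^{11/12}\,\mathbb E\|R[\rho\mathbf 1-\xi]R\|_{S_{12}}+o(N).$$

For symmetric matrices $M_i$ and independent random signs, the noncommutative Khintchine inequality [12] states that $\mathbb E\|\sum\pm M_i\|_{S_{12}}\le C\|(\sum M_i^2)^{1/2}\|_{S_{12}}$. After symmetrization, apply it to $M_i=Re_ie_i^TR$. We have
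$$\operatorname{tr}(R[\operatorname{diag}R]R)^6\le\sum_iR_{ii}^7=g^6m+o(N).$$
Hence
$$\mathbb E\Xi\le C(k/g)\sqrt g\,(m/k)^{1/12}\le C\varepsilon^{1/4}k/g .$$

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [4, Theorem 6.10]. By (10), for small $\varepsilon$,
$$\mathbb P(\Xi\ge ck/g)\le\exp(-c^2kg^{-3/2}/72)\le e^{-hk/\varepsilon}.$$

*The main part $z$.* Suppose that $\Xi<ck/g$, that $\mathcal T$ holds, and that $k$ eigenvalues exceed $1-c$. Let $V$ be the span of their eigenvectors. A unit vector of $V$ has squared norm at most $c$ on $J$, because the range of $G_K$ vanishes on $J$. So $\langle\xi,y\rangle\le ck/g+o(N)$, and
$$\rho\|D'z\|_1-\sum_{i\in J\setminus J'}z_i\ge(\rho-2c)k/g-o(N).$$
By (4), both $J$ and $J'$ carry the mass $\rho\|z\|_1+o(N)$ of $z$. Together with (10), this gives
$$\|z\|_1\ge\Big(1-\frac{2c}\rho\Big)\frac{kM}m-o(N),\qquad\sum_{i\in J\triangle J'}z_i\le\frac{6ck}g+o(N).\tag{11}$$

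Fix one of the $e^{o(N)}$ possible vectors $z$. Since $0\le z_i\le1$, Jensen's inequality gives
$$\mathbb E\,c^{\sum_{J\triangle J'}z_i}\le\prod_{i\in J'}(\rho+c)^{z_i}\prod_{i\notin J'}(1-\rho+c)^{z_i}\le e^{-(H(\rho)-2c)\|z\|_1+o(N)}.$$
By Markov's inequality and a union bound over $z$, the probability of (11) is at most
$$\exp\Big(-\frac{kM}m\Big[\Big(1-\frac{2c}\rho\Big)(H(\rho)-2c)-6c\log\frac1c\Big]+o(N)\Big).$$
The bracket tends to $H(1/\lambda)$ as $c,\varepsilon\to0$, and $M/m=(\lambda+o(1))/\varepsilon$. This proves the claim. ∎

**Proposition 7.** *Fix $0\le a\le s$. For $\varepsilon$ small, and with $C$ depending also on $s$,*
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,e^{aX+sY}\big]\le\exp\big(a\varepsilon^2N+C\varepsilon^{5/2}N+o(N)\big).$$

*Proof.* Along the new trajectory put $B=G_tRG_t$, $b=\operatorname{diag}B$, and
$$X_t=\operatorname{tr}B,\qquad Y_t=\operatorname{tr}B^2,\qquad W_t=|b|^2/g.$$
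Then $X_0=Y_0=m$, $W_0\le C\varepsilon^2N$, $X_K=X$ and $Y_K=Y$.

Let $y=y^1,y^2,y^3,y^4$ be the profiles of the four matrices
$$B,\qquad B^2,\qquad\tfrac12(G[y]B+B[y]G),\qquad G[y]G.$$
Put $W'=\sum_jG_{jj}y_j^2$. Then $W'\le Y_t$, and $W'=W_t+o(N)$ on $\mathcal T$. All four matrices have operator norm at most $1$ and squared Hilbert–Schmidt norm at most $Y_t$. For the last one, use $\|G[y]G\|_{HS}^2\le W'$.

*Increments.* Suppose that $i$ is drawn, and write $w=w_i$. Then $B$ becomes $(\mathrm{Id}-ww^T)B(\mathrm{Id}-ww^T)$, so
$$\Delta X=-y_i,\qquad\Delta Y=(y_i)^2-2y_i^2{}',\qquad\Delta b_j=-2w(j)(Bw)_j+y_iw(j)^2,$$
where $y_i^2{}'$ denotes the $i$th entry of the second profile. To avoid confusion with squares, write from now on $\alpha=(\alpha_1,\dots,\alpha_4)$ for the $i$th entries of the four profiles. Thus $\Delta X=-\alpha_1$ and $\Delta Y=\alpha_1^2-2\alpha_2$.

We have $\Delta b_i=-b_i$ and $\sum_{j\ne i}(\Delta b_j)^2\le9\|v_i\|_\infty^2$. By Cauchy–Schwarz, $\langle b/g-y,\Delta b\rangle=O_\varepsilon(\omega(i))$. Therefore
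$$\Delta W=(1-g)W_t/n-4\alpha_3+2\alpha_1\alpha_4+g\alpha_1^2+O_\varepsilon(\omega(i)+1/N).$$
The means under $\pi$ are
$$\pi\alpha_1=\frac{X_t}n,\qquad\pi\alpha_2=\frac{Y_t}n,\qquad\pi\alpha_3=\pi(\alpha_1^2)=\frac{W'}n,\qquad\pi(\alpha_1\alpha_4)=\frac1n\sum_{i,j}G_{ij}^2y_iy_j\le\frac{W'}n.$$
On $\mathcal T$, up to $o(1)$, the drifts of $X_t$, $Y_t$, $W_t$ are thus at most $-X_t/n$, $(W_t-2Y_t)/n$, $-W_t/n$ respectively.

Put $u=m/n$ and
$$U_t=auX_t+su^{3/2}Y_t+4su^{3/4}W_t .$$
Then $U_K\ge aX+sY$ and $U_0\le a\varepsilon^2N+C\varepsilon^{5/2}N$. In one step, $u^\beta$ is multiplied by $1+\beta/n+O_\varepsilon(N^{-2})$. So on $\mathcal T$,
$$\Delta U\le-\frac{su^{3/2}Y_t}{2n}+F_t(\alpha)-\pi F_t(\alpha)+O_\varepsilon(\omega(i))+o(1),\tag{12}$$
where
$$F_t(\alpha)=-au\alpha_1+su^{3/2}(\alpha_1^2-2\alpha_2)+4su^{3/4}(2\alpha_1\alpha_4+g\alpha_1^2-4\alpha_3).$$
This deterministic polynomial is $Cu^{3/4}$-Lipschitz on $[-1,1]^4$.

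*Removing the part described by $\mathcal Z$.* Cut time into blocks of length $o(N)$. Take the blocks long enough that there are only $e^{o(N)}$ ways of assigning four elements of $\mathcal Z$ to each block. For an assignment, let $f_t(i)$ be $F_t$ evaluated at the $i$th entries of the four elements. By Azuma's inequality, with probability $1-o(1)$ every assignment satisfies
$$\sum_t\big(f_t(i_t)-\pi_tf_t\big)=o(N).$$
This condition does not involve $R$, and we include it in $\mathcal T$.

At the start of each block, choose the elements $z\in\mathcal Z$ for which $Dz$ is closest to each of the four profiles. Within a block, $G$ and $B$ change by $o(N)$ in trace norm. By (9), $y$ changes by $o(N)$ in $\ell_1$. The same then follows for the other three profiles. So on $\mathcal T$ the bound $2Y_t+o(N)$ of Lemma 5 holds throughout the block.

Put $r_t(i)=F_t(\alpha)-f_t(i)$. This function is predictable and bounded by $C$. Outside $J_t$ we have $\pi(i)=1/(M-t)+\Gamma_{ii}/n$, and $M-t\ge M-N$. Hence on $\mathcal T$,
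$$\pi r_t^2\le Cu^{3/2}Y_t/N+o(1).$$

*Conclusion.* For a suitable $C$, the variable
$$\mathcal M=\sum_t\big(r_t(i_t)-\pi r_t-C\pi r_t^2\big)$$
satisfies $\mathbb Ee^{\mathcal M}\le1$. Summing (12), we get on $\mathcal T$
$$U_K\le U_0+\mathcal M+\sum_tu^{3/2}Y_t\Big(\frac CN-\frac s{2n}\Big)+o(N).$$
We may assume $s>0$. A term of the sum is positive only if $n\ge sN/(2C)$, and then $u\le C\varepsilon$. Since $Y_t\le m$, the sum is at most $C\varepsilon^{3/2}m=C\varepsilon^{5/2}N$. ∎

### 5.5. End of the proof of Theorem 2

We return to $\mathbb R^N$ and write $Q_J$ for the projector onto $\mathcal A_J^\perp$. Fix $\eta$, take $c$ from Proposition 6, and put
$$\sigma_*=\exp\big(-(1-\eta)^2h/\varepsilon\big).$$

The ranges of $Q_J$ and $Q_{J'}$ have orthonormal bases $(p_j)$ and $(p'_j)$ with $\langle p_j,p'_l\rangle=\sqrt{x_j}\,\delta_{jl}$. The spaces $\operatorname{span}(p_j,p_j')$ are mutually orthogonal.

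Scale so that $\theta=\sqrt N$. Let $\sigma=\min(\sigma_*,\tau/(2\theta))$ and $E_J=\{|Q_Jd|\le2\sigma\sqrt m\}$. On $E_J$ we have $\operatorname{val}(\mathcal P_d)\le K$. The density of $Q_Jd$ is even and log-concave, hence nonincreasing on rays. Therefore
$$\mathbb P(E_J)\ge\sigma^m\,\mathbb P(|Q_Jd|\le2\sqrt m)\ge\tfrac34\sigma^m.$$

Let $V$ be spanned by all the $p_j$, and by those $p_j'$ with $x_j\le1-c$. It has dimension $2m-k$. On $E_J\cap E_{J'}$ we have $|P_Vd|^2\le16\sigma^2m/c$. By (2),
$$\mathbb P(E_J\cap E_{J'})\le C^m\sigma^{2m-k}.$$

Since $k\le m$, we have $\sigma^{-k}\le(\sigma_*/\sigma)^m\sigma_*^{-k}$. Apply Cauchy–Schwarz to the function of $d$ obtained by averaging $\mathbf 1_{\mathcal T}\mathbf 1_{E_J}$ over the process. Proposition 6 gives
$$\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\ge C^{-m}e^{-h\varepsilon^3N-o(N)}(\sigma/\sigma_*)^m.$$
Finally,
$$(\sigma/\sigma_*)^m=\min\big(1,\ e^{(1-\eta)^2hN}(\tau/2\theta)^m\big).$$
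Taking $\varepsilon$ small and renaming $\eta$ proves the theorem. ∎

### 5.6. End of the proof of Theorem 1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $\sigma=\sigma_*$. Put $\Sigma_K=\{Au:\ell_0(u)\le K\}$ and
$$\Omega=\{x:\operatorname{dist}(x,\Sigma_K)\le\sigma\sqrt N\}.$$

**Lemma 8.** *For $\varepsilon$ small and $N$ large, $\gamma(\Omega)\ge\exp(-C\varepsilon^{5/2}N)$.*

*Proof.* Let $\nu_J$ be the centered Gaussian law with covariance $\mathrm{Id}-\Delta_J$, where
$$\Delta_J=\frac{1-\sigma^2}{1-\varepsilon}\,(Q_J-\varepsilon\,\mathrm{Id}).$$
On $\mathcal A_J^\perp$ this covariance equals $\sigma^2\mathrm{Id}$, so $\nu_J(\Omega)\ge1-\varepsilon$. Let $\nu$ be the average of $\nu_J$ conditionally on $\mathcal T$. By Cauchy–Schwarz, it suffices to prove
$$\int(d\nu/d\gamma)^2\,d\gamma\le\exp(C\varepsilon^{5/2}N).$$

Since $\|\Delta_J\|_{op}<1$, a Gaussian integration gives
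$$\int\frac{d\nu_J}{d\gamma}\frac{d\nu_{J'}}{d\gamma}\,d\gamma=\det(\mathrm{Id}-\Delta_J\Delta_{J'})^{-1/2}=:e^{\mathcal I}.$$
Split $\mathbb R^N$ into $m$ planes containing the pairs $(p_j,p_j')$, and a space of dimension $N-2m$ on which both projectors vanish. Put $\beta=(1-\sigma^2)^2/(1-\varepsilon)^2$, so that $\beta=1+O(\varepsilon)$. The determinant is
$$(1-\beta\varepsilon^2)^{N-2m}\prod_j\varphi(x_j),\qquad\varphi(x)=1-\beta(x-2\varepsilon+2\varepsilon^2)+\beta^2\varepsilon^2(1-\varepsilon)^2.$$

For $x\le1-c$, Taylor's formula gives
$$-\log\varphi(x)\le x-2\varepsilon+C(x^2+\varepsilon^2).$$
For every $x\in[0,1]$,
$$\varphi(x)\ge\varphi(1)=\big(1-(1-\sigma^2)^2\big)(1-\beta\varepsilon^2)\ge\sigma^2/2.$$
Also $-(N-2m)\log(1-\beta\varepsilon^2)\le\varepsilon^2N+C\varepsilon^3N$. Summing these bounds, with a constant $C_1\ge1$ depending only on $c$,
$$2\mathcal I\le(X-\varepsilon^2N)+C_1Y+C\varepsilon^3N+2k\log(1/\sigma).$$

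Apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$. Proposition 7, with $a=1/(2\eta)$ and $s=C_1/(2\eta)$, bounds the first factor. Proposition 6 bounds the second, because $\log(1/\sigma)/(1-\eta)=(1-\eta)h/\varepsilon$. We obtain $\mathbb E[\mathbf 1_{\mathcal T}e^{\mathcal I}]\le\exp(C\varepsilon^{5/2}N)$, uniformly in $J'$. ∎

The last lemma adapts Marton's argument [14] to frames. Put $\ell(x)=\min\{\ell_0(u):Au=x\}$. This function is subadditive and at most $N$.

**Lemma 9.** *Let $\Omega_1,\Omega_2$ be Borel sets of positive measure with $\ell(x-x')\ge\ell_*$ for all $x\in\Omega_1$ and $x'\in\Omega_2$. Then*
$$\ell_*\le\sqrt{2N\log(1/\gamma(\Omega_1))}+\sqrt{2N\log(1/\gamma(\Omega_2))}.$$

*Proof.* Write $\operatorname{Ent}$ for entropy relative to the standard Gaussian measure. We use the entropy form of the geometric Brascamp–Lieb inequality [3,5]. If $\sum c_iP_{V_i}=\mathrm{Id}$ with $c_i\ge0$, then the marginals $\mu^{V_i}$ of a law $\mu$ satisfy $\sum c_i\operatorname{Ent}(\mu^{V_i})\le\operatorname{Ent}(\mu)$.

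Here $\sum_i(\mathrm{Id}-a_ia_i^T)=M(1-1/N)\mathrm{Id}$. So for some $i$, the marginal of $\mu$ on $a_i^\perp$ has entropy at most $(1-1/N)\operatorname{Ent}(\mu)$.

Start from $\mu_0$, the measure $\gamma$ conditioned on $\Omega_1$. Given $\mu_t$, choose such an $i$ and replace the coordinate along $a_i$ by an independent standard Gaussian. Call the result $\mu_{t+1}$, and put $I_t=\operatorname{Ent}(\mu_t)$. Then $I_{t+1}\le(1-1/N)I_t$.

By the chain rule, the entropy of $\mu_t$ relative to $\mu_{t+1}$ is $I_t-I_{t+1}$. The two laws have the same marginal on $a_i^\perp$. By Pinsker's inequality, they can be coupled so that the two points differ by a multiple of $a_i$ that is nonzero with probability at most
$$\sqrt{(I_t-I_{t+1})/2}\le\sqrt{2N}\big(\sqrt{I_t}-\sqrt{I_{t+1}}\big).$$

Moreover $\mu_t\to\gamma$ in total variation. Gluing these couplings, we couple $\mu_0$ with $\gamma$ so that the mean of $\ell(x-x')$ exceeds $\sqrt{2NI_0}$ by as little as we like. Do the same for $\Omega_2$ and glue once more. ∎

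Apply Lemma 9 with $\ell_*=\lfloor\eta m\rfloor$, $\Omega_1=\Omega$ and
$$\Omega_2=\{x:\operatorname{dist}(x,\Sigma_{K+\ell_*})>\sigma\sqrt N\}.$$
By Lemma 8, the first square root is at most $C\varepsilon^{5/4}N$. For small $\varepsilon$ and large $N$ this is at most $\ell_*/3$. Hence
$$\gamma(\Omega_2)\le\exp(-\eta^2\varepsilon^2N/8).$$

A uniform point of the ball has the form $d=\theta\varrho\,x/|x|$, with $x$ standard Gaussian and $\varrho\in[0,1]$. With probability tending to $1$, we have $x\notin\Omega_2$ and $|x|\ge\sqrt N/2$. Since $\Sigma_{K+\ell_*}$ is a cone, $d$ is then within $2\sigma\theta$ of it.

Choose $\varepsilon=(1-\eta)^2h/\log(2\theta/\tau)$, so that $2\sigma\theta\le\tau$. Then $N-\operatorname{val}(\mathcal P_d)\ge(1-\eta)m$ with probability tending to $1$. Renaming $\eta$ proves Theorem 1(ii). ∎
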